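\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}

\title{A Short Proof of the High-Probability Lower Bounds\\ for Gaussian Process Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the lower bounds of Cai and Scarlett for optimizing a function of bounded Reproducing Kernel Hilbert Space (RKHS) norm from noisy samples. In the standard setting, we give a short, self-contained proof of their simple and cumulative regret bounds, with the same dependence on all parameters, including the error probability. The hard instance is an odd function with a random shift and a random sign. Because it has mean zero, Jensen's inequality bounds its likelihood from below at every observation sequence. The proof needs no grid, no lattice sums, and no information divergence, and it treats the squared exponential and Mat\'ern kernels together. The same tools also recover their bounds for two robust settings.
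\end{abstract}

\section{Introduction}

Gaussian process (GP) bandit algorithms optimize an unknown function from a limited number of noisy evaluations. In the non-Bayesian version of the problem, the function lies in a ball of an RKHS. Upper bounds on the regret go back to \citet{Sri10}, and algorithm-independent lower bounds to \citet{Bul11} without noise and \citet{Sca17} with noise.

\citet{Cai21} showed how the noisy lower bounds grow when the algorithm may fail only with probability $\delta$. They combine the function class of \citet{Sca17}, a grid of bumps with overlapping tails, with a change-of-measure lemma of \citet{Kau16}. Our purpose is to reach the same conclusions with fewer and more elementary steps. The contributions are the following:
\begin{itemize}
\item In the standard setting, we reprove their main result, the lower bounds on simple and cumulative regret (Theorems~\ref{thm:simple} and~\ref{thm:cumul}). The whole argument, including the construction of the functions and the bound on their norm, is in Sections~\ref{sec:prelim}--\ref{sec:cumul}.
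\item We deduce their two robust lower bounds (Theorems~\ref{thm:samples} and~\ref{thm:final}) from the same ingredients. For a corrupted final point, the proof allows any fixed success probability.
\end{itemize}
Earlier work is discussed alongside each setting, and Section~\ref{sec:cmp} identifies the ideas that we borrow.

\section{Problem Setup}

We use the three settings of \citet{Cai21}.

\subsection{Standard Setting}

The domain is $D=[0,1]^d$, and $\Fc_k(B)$ is the set of functions on $D$ with RKHS norm $\|f\|_k\le B$. In round $t=1,\dots,T$, a possibly randomized algorithm picks $\xv_t\in D$ based on the past and receives $y_t=f(\xv_t)+z_t$. The $z_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. We write $\PP_f$ for probabilities when the function is $f$, and $\PP_0$ when it is identically zero. With $r(\xv)=\max_D f-f(\xv)$, there are two performance measures:
\begin{itemize}
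\item {\bf Simple regret:} $r(\xv^{(T)})$, where $\xv^{(T)}\in D$ is a point reported after the last round.
\item {\bf Cumulative regret:} $R_T=\sum_{t=1}^T r(\xv_t)$.
\end{itemize}
The kernel is squared exponential (SE) or Mat\'ern, with length-scale $l>0$ and, in the latter case, smoothness $\nu>0$. In spectral form \citep[Sec.~4.2]{Ras06}, $k(\xv,\xv')=\int_{\RR^d}S(\omega)e^{i\omega\cdot(\xv-\xv')}\,d\omega$, where
\begin{equation}\label{eq:S}
S(\omega)\propto e^{-l^2\|\omega\|^2/2}\quad\text{(SE)},\qquad
S(\omega)\propto \big(2\nu/l^2+\|\omega\|^2\big)^{-\nu-d/2}\quad\text{(Mat\'ern)}.
\end{equation}
To treat both at once, define for $s>1$
\[
M(s)=(\log s)^{d/2}\quad\text{(SE)},\qquad M(s)=s^{d/\nu}\quad\text{(Mat\'ern)}.
\]

\paragraph{Existing lower bounds.}
\citet{Sca17} proved that expected simple regret $\epsilon$ requires $T=\Omega(\sigma^2\epsilon^{-2}M(B/\epsilon))$, along with a corresponding cumulative bound. \citet{Cai21} gained a factor $\log\frac1\delta$ for algorithms with error probability $\delta$.

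Two recent papers improve the logarithmic factor for the SE kernel. \citet{Iwa26} does so on the sphere, using spherical harmonics within the proof scheme of Cai and Scarlett. \citet{Ma26} use regularized optimal designs to treat general kernels, obtaining $R_T=\Omega(\sqrt{T(\log T/\log\log T)^d})$ for the SE kernel on the cube. Their bound holds in expectation or with probability $\frac14$, so it does not give the growth as $\delta\to0$. We do not pursue the improved SE exponent here.

\subsection{Robust Setting -- Corrupted Samples}

In the model of \citet{Bog20}, the algorithm receives $y_t+c_t(\xv_t)$. The function $c_t:D\to[-B_0,B_0]$ is chosen by an adversary who knows $f$, the past, and the distribution of $\xv_t$. The adversary's budget is $\sum_{t=1}^T\max_{\xv}|c_t(\xv)|\le C$.

\paragraph{Existing lower bounds.}
\citet{Bog20} showed that $R_T=\Omega(C)$. For deterministic algorithms, \citet{Cai21} obtained a bound that grows with both $C$ and $T$.

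\subsection{Robust Setting -- Corrupted Final Point}

In the model of \citet{Bog18}, sampling is as in the standard setting, but the reported point can be moved by a distance of up to $\xi$. Writing $\BB(\xv,\xi)$ for the closed Euclidean ball, the loss is
\[
r_\xi(\xv)=\max_{\xv'\in D}\ \min_{D\cap\BB(\xv',\xi)}f\ -\min_{D\cap\BB(\xv,\xi)}f .
\]

\paragraph{Existing lower bounds.}
The bound of \citet{Bog18} needs $\delta$ to be small in terms of $\xi$ and $d$. \citet{Cai21} removed this requirement, using a lemma valid for all $\delta<\frac13$, and gained a factor $\log\frac1\delta$.

\section{Main Results}

The four theorems below are those of \citet{Cai21}, with the same numbering. Unless stated otherwise, constants and the meaning of ``sufficiently small'' or ``sufficiently large'' depend only on $(d,l,\nu)$.

\subsection{Standard Setting}

\begin{thm}[Simple Regret]\label{thm:simple}
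Let $\delta\in(0,\frac13)$, and let $\epsilon,B>0$ with $\epsilon/B$ sufficiently small. If an algorithm satisfies $\PP_f[r(\xv^{(T)})\le\epsilon]\ge1-\delta$ for every $f\in\Fc_k(B)$, then
\[
T=\Omega\Big(\frac{\sigma^2}{\epsilon^2}\Big(\log\frac B\epsilon\Big)^{d/2}\log\frac1\delta\Big)\quad\text{(SE)},\qquad
T=\Omega\Big(\frac{\sigma^2}{\epsilon^2}\Big(\frac B\epsilon\Big)^{d/\nu}\log\frac1\delta\Big)\quad\text{(Mat\'ern)}.
\]
\end{thm}

\begin{thm}[Cumulative Regret]\label{thm:cumul}
Let $\delta\in(0,\frac13)$, and suppose that $\tau=\frac{B^2T}{\sigma^2\log(1/\delta)}$ is sufficiently large. For every algorithm there is an $f\in\Fc_k(B)$ under which, with probability at least $\delta$,
\begin{align*}
R_T&=\Omega\Big(\sqrt{T\sigma^2(\log\tau)^{d/2}\log\tfrac1\delta}\Big)&&\text{(SE)},\\
R_T&=\Omega\Big(B^{\frac d{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\big(\sigma^2\log\tfrac1\delta\big)^{\frac\nu{2\nu+d}}\Big)&&\text{(Mat\'ern)}.
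\end{align*}
\end{thm}

For the Mat\'ern kernel, the original statement assumes that $\sigma^2B^{-2}\log\frac1\delta$ is at most a small multiple of $T^{1/(2+d/\nu)}$. That assumption implies ours.

\subsection{Robust Setting -- Corrupted Samples}

\begin{thm}[Corrupted Samples]\label{thm:samples}
Fix $B,B_0,\alpha>0$, on which the constants may also depend. Let $\sigma=0$ and $0<C\le T^{1-\alpha}$, with $T$ sufficiently large. For every deterministic algorithm, even one that knows $C$, there are an $f\in\Fc_k(B)$ and an adversary for which
\[
R_T=\Omega\big(C(\log T)^{d/2}\big)\quad\text{(SE)},\qquad
R_T=\Omega\big(C^{\frac\nu{d+\nu}}T^{\frac d{d+\nu}}\big)\quad\text{(Mat\'ern)}.
\]
\end{thm}

\subsection{Robust Setting -- Corrupted Final Point}

\begin{thm}[Corrupted Final Point]\label{thm:final}
Fix $\xi\in(0,\frac12)$ and $\delta_0\in(0,1)$, on which the constants may also depend. Then Theorem~\ref{thm:simple} holds with $r_\xi$ in place of $r$, for all $\delta\in(0,\delta_0]$.
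\end{thm}

\section{Mathematical Analysis and Proofs}

The plan is to run the algorithm on the zero function, find a half of the cube that it favors, and hide a peak in the other half. This section proves Theorems~\ref{thm:simple} and~\ref{thm:cumul}. The robust settings are handled in Appendices~\ref{app:samples} and~\ref{app:final}.

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $\EE$ denotes an average over a random function $f$ only.

\begin{lem}[Mean-Zero Instances]\label{lem:jensen}
Let $f$ be a random function with $\EE f(\xv)=0$ and $\EE f(\xv)^2\le v$ for all $\xv\in D$. For any algorithm, and any event $\Ac$ determined by its observations and internal randomness,
\[
\EE\,\PP_f[\Ac]\ \ge\ e^{-Tv/(2\sigma^2)}\,\PP_0[\Ac].
\]
\end{lem}

\begin{proof}
Condition on the internal randomness. Then $\xv_t$ is a function of $y_1,\dots,y_{t-1}$, and $\yv=(y_1,\dots,y_T)$ has density
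\[
p_f(\yv)=(2\pi\sigma^2)^{-T/2}\exp\Big(-\frac1{2\sigma^2}\sum_{t=1}^T\big(y_t-f(\xv_t)\big)^2\Big).
\]
Fixing $\yv$ fixes every $\xv_t$, whatever $f$ is, so $\EE(y_t-f(\xv_t))^2\le y_t^2+v$. By Jensen's inequality, $\EE\,p_f(\yv)\ge e^{-Tv/(2\sigma^2)}p_0(\yv)$. Integrate over $\Ac$ and remove the conditioning.
\end{proof}

A random sign gives any function mean zero. We use an odd function, so that both signs leave a peak to be found.

We need the standard fact that if $f(\xv)=\int F(\omega)e^{i\omega\cdot\xv}d\omega$ is real-valued, then its restriction to $D$ satisfies
\begin{equation}\label{eq:norm}
\|f\|_k^2\le\int |F|^2/S .
\end{equation}
Indeed, Cauchy--Schwarz gives $|\sum_j a_jf(\xv_j)|^2\le(\int|F|^2/S)\,\|\sum_j a_jk(\cdot,\xv_j)\|_k^2$. So $k(\cdot,\xv)\mapsto f(\xv)$ extends to a linear functional of squared norm at most $\int|F|^2/S$, and its Riesz representer is $f$.

\begin{lem}[An Odd Bump]\label{lem:bump}
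Fix $\eta\in(0,1)$, let $\epsilon/B$ be sufficiently small (depending also on $\eta$), and put $M=M(B/\epsilon)$. There is a continuous odd function $g:\RR^d\to\RR$ with maximum $2\epsilon$ such that:
\begin{itemize}
\item[(i)] $\|g(\cdot-\uv)\|_k\le B$ for every $\uv\in\RR^d$;
\item[(ii)] $\int_{\RR^d}|g|=O(\epsilon/M)$;
\item[(iii)] $|g(\xv)|\le\eta\epsilon$ whenever $\|\xv\|\ge\eta$.
\end{itemize}
\end{lem}

\begin{proof}
Let
\[
h(\xv)=a\sin(x_1)\prod_{j=1}^d\Big(\frac{\sin x_j}{x_j}\Big)^2,
\]
with $a>0$ chosen so that $\max h=1$. This function is odd and integrable, and tends to zero at infinity. Since $(\frac{\sin x}{x})^2=\frac14\int_{-2}^2(2-|\omega|)e^{i\omega x}d\omega$, we have $h(\xv)=\int H(\omega)e^{i\omega\cdot\xv}d\omega$ for a bounded $H$ supported in $[-3,3]^d$.

Take $g(\xv)=2\epsilon h(n\xv)$, where $n=cM^{1/d}$ for a small constant $c>0$. Property (ii) is a change of variables, and (iii) holds because $n\to\infty$ as $\epsilon/B\to0$. For (i), once $n\ge1$, \eqref{eq:norm} and \eqref{eq:S} give
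\[
\frac{\|g(\cdot-\uv)\|_k^2}{\epsilon^2}\le\frac4{n^d}\int\frac{|H(\omega)|^2}{S(n\omega)}\,d\omega\le
\begin{cases}
c_1e^{c_1n^2}=c_1(B/\epsilon)^{c_1c^2}&\text{(SE)},\\
c_1n^{2\nu}=c_1c^{2\nu}(B/\epsilon)^2&\text{(Mat\'ern)},
\end{cases}
\]
where $c_1$ does not depend on $c$. Both bounds are at most $(B/\epsilon)^2$ when $c$ is small and $B/\epsilon$ is large.
\end{proof}

\paragraph{The hard instance.}
Let $\Gamma$ be one of the two halves $\{\xv\in D:x_1\le\frac12\}$ and $\{\xv\in D:x_1\ge\frac12\}$. Draw $\uv$ uniformly from $[\frac34,\frac78]^d$ in the first case, and from $[\frac18,\frac14]^d$ in the second. With $g$ from Lemma~\ref{lem:bump} for $\eta=\frac18$ and an independent fair sign, set
\begin{equation}\label{eq:f}
f=\pm g(\cdot-\uv)\in\Fc_k(B).
\end{equation}
For either sign, $f$ attains the value $2\epsilon$. By (iii), it does so within distance $\frac18$ of $\uv$, hence inside $D$, whereas $f\le\epsilon/8$ on $\Gamma$. Thus
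\begin{equation}\label{eq:gap}
r(\xv)>\epsilon\qquad\text{for all }\xv\in\Gamma .
\end{equation}
By (ii), there is a constant $c_0$ such that, for every $\xv$,
\begin{equation}\label{eq:mean}
\EE|f(\xv)|\le8^d\int_{\RR^d}|g|\le\frac{c_0\epsilon}M .
\end{equation}
As $\EE f(\xv)=0$ and $|f|\le2\epsilon$, Lemma~\ref{lem:jensen} applies with $v=2c_0\epsilon^2/M$. Therefore, whenever $\PP_0[\Ac]\ge\frac12$, some realization of $f$ satisfies
\begin{equation}\label{eq:key}
\PP_f[\Ac]\ge\frac12\exp\Big(-\frac{c_0T\epsilon^2}{\sigma^2M}\Big).
\end{equation}

\subsection{Standard Setting -- Simple Regret}\label{sec:simple}

The two halves cover $D$, so we can choose $\Gamma$ such that $\Ac=\{\xv^{(T)}\in\Gamma\}$ has $\PP_0[\Ac]\ge\frac12$. By \eqref{eq:gap}, the algorithm fails on $\Ac$, so the left side of \eqref{eq:key} is at most $\delta$. Since $2\delta\le\delta^{1/3}$ for $\delta<\frac13$, we get
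\[
T\ge\frac{\sigma^2M}{c_0\epsilon^2}\log\frac1{2\delta}\ge\frac{\sigma^2M}{3c_0\epsilon^2}\log\frac1\delta .
\]
This proves Theorem~\ref{thm:simple}.\qed

\begin{rem}
The extension to random stopping times in \citet[Remark~1]{Cai21} also follows. Suppose the algorithm stops after $N$ rounds, where $N$ has mean $m<\infty$ under $\PP_0$, and put $T=\lfloor10m\rfloor$. By Markov's inequality, the event that $N\le T$ and the output lies in $\Gamma$ has $\PP_0$-probability at least $0.45$ for one of the halves. Using $0.45$ in place of $\frac12$ in \eqref{eq:key} gives $m=\Omega(\sigma^2\epsilon^{-2}M\log\frac1\delta)$.
\end{rem}

\subsection{Standard Setting -- Cumulative Regret}\label{sec:cumul}

Let $s>1$ solve $s^2M(s)=3c_0\tau$, and set $\epsilon=B/s$. Since $\tau$ is large, $\epsilon/B$ is small, and by construction
\begin{equation}\label{eq:eps}
\frac{c_0T\epsilon^2}{\sigma^2M}=\frac13\log\frac1\delta .
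\end{equation}
Let $\Ac$ be the event that at least $T/2$ of the sampled points lie in $\Gamma$, and choose $\Gamma$ such that $\PP_0[\Ac]\ge\frac12$. By \eqref{eq:key}, some $f$ has $\PP_f[\Ac]\ge\frac12\delta^{1/3}\ge\delta$. On $\Ac$, \eqref{eq:gap} and \eqref{eq:eps} give
\[
R_T\ge\frac{T\epsilon}2=\sqrt{\frac{T\sigma^2M\log\frac1\delta}{12c_0}} .
\]
For the SE kernel, $\log s=\Theta(\log\tau)$, so $M=\Theta((\log\tau)^{d/2})$. For the Mat\'ern kernel, $M=(3c_0\tau)^{d/(2\nu+d)}$. Substituting these values proves Theorem~\ref{thm:cumul}.\qed

\subsection{Comparison of Proof Techniques}\label{sec:cmp}

The argument above removes three parts of the proof of \citet{Cai21}:
\begin{itemize}
\item {\bf The information-theoretic lemma.} Their Lemma~1 rests on a decomposition of the Kullback--Leibler (KL) divergence of an adaptive experiment, the data processing inequality, and an estimate of the binary divergence. Lemma~\ref{lem:jensen} replaces all three by one use of Jensen's inequality. It compares densities at a fixed $\yv$, where adaptivity plays no role. Its conclusion is multiplicative, which is the source of the factor $\log\frac1\delta$.
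\item {\bf The grid.} They partition $D$ into cells, count the samples in each cell, and sum the cell-wise maxima of the bumps. This requires a lattice-sum lemma from \citet{Sca17}, which is based on the decay of the bumps' tails. With a continuous random shift, the single integral \eqref{eq:mean} suffices. Cai and Scarlett also avoid the lattice sum for the Mat\'ern kernel by using compactly supported bumps, but that shortcut keeps their Lemma~1 and is unavailable for the SE kernel.
\item {\bf The pairs of instances.} They compare a one-bump function with each of many two-bump functions and add up the resulting inequalities. Here there is one comparison, between zero and \eqref{eq:f}.
\end{itemize}

Several ingredients are borrowed. Hiding a narrow peak follows \citet{Bul11}. Rescaling a band-limited function, bounding its norm through $S$, and using the zero function as a reference all follow \citet{Sca17}. \citet{Ma26} also draw a random instance and bound $\EE f(\xv)^2$ uniformly in $\xv$; they then apply the KL chain rule and Pinsker's inequality, which give an additive comparison. Bounding a mixture likelihood from below by Jensen's inequality is classical. It appears in posterior contraction theory \citep[Lemma~8.1]{Gho00} and, with a random sign, in the usual proof of Borell's inequality for shifts of symmetric sets under Gaussian measure \citep[see][]{Led96}. What we add is the observation that a randomly signed and shifted odd bump makes this step sufficient for the whole lower bound.

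\section{Conclusion}

We have derived the lower bounds of Cai and Scarlett from one pointwise inequality for Gaussian densities and one explicit function. The kernel enters only through Lemma~\ref{lem:bump}, so a narrower bump of the same height and norm would improve all four theorems at once. Lemma~\ref{lem:jensen} uses the quadratic form of the Gaussian log-likelihood, and it would be interesting to find an equally direct argument for other noise models.

\appendix

\section{Proof of Theorem~\ref{thm:samples} (Corrupted Samples)}\label{app:samples}

We use the adversary of \citet{Cai21}, who erases every observation, with the instance \eqref{eq:f}. Let $\xv_1,\dots,\xv_T$ be the points that the algorithm selects when it sees only zeros, and let $\Gamma$ be a half containing at least $T/2$ of them. Let $s>1$ solve $sM(s)=c_0BT/C$, and set $\epsilon=B/s$. Since $T/C\ge T^\alpha$ is large, $\epsilon/B$ is small and $2\epsilon\le B_0$. By \eqref{eq:mean},
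\[
\EE\sum_{t=1}^T|f(\xv_t)|\le\frac{c_0T\epsilon}M=C .
\]
Hence, for some realization of $f$, the constant corruptions $c_t\equiv-f(\xv_t)$ are within budget. The algorithm then sees only zeros and selects $\xv_1,\dots,\xv_T$, so \eqref{eq:gap} gives $R_T\ge T\epsilon/2=CM/(2c_0)$.

For the SE kernel, $\log s=\Theta(\log(T/C))$, so $M=\Omega((\log T)^{d/2})$. For the Mat\'ern kernel, $M=(c_0BT/C)^{d/(d+\nu)}$. These give the two claimed bounds.\qed

\section{Proof of Theorem~\ref{thm:final} (Corrupted Final Point)}\label{app:final}

As in \citet{Bog18} and \citet{Cai21}, the difficulty comes from hidden valleys. We place a bounded number of them, so that every point outside one small ball can be moved into a valley.

\paragraph{Choosing the ball.}
Fix an integer $K\ge2$ with $1-\frac1K\ge\sqrt{\delta_0}$. Fix $K$ disjoint open balls with a common radius $\rho>0$ and centers in $(\xi,1-\xi)^d$. Under $\PP_0$, one of them contains $\xv^{(T)}$ with probability at most $\frac1K$. Call its center $\pv$, and let $\Gamma=\{\xv\in D:\|\xv-\pv\|\ge\rho\}$. Then $\PP_0[\xv^{(T)}\in\Gamma]\ge\sqrt\delta$.

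\paragraph{Placing the valleys.}
For every $\xv\in\Gamma$, there is a $\zv\in(0,1)^d$ with
\[
\|\zv-\xv\|<\xi<\|\zv-\pv\| .
\]
If $\|\xv-\pv\|>\xi$, take an interior point close to $\xv$. Otherwise, take the point on the ray from $\pv$ through $\xv$ at distance slightly more than $\xi$ from $\pv$.

By compactness, a finite set $Z$ of such points serves all of $\Gamma$, and $\max_{\xv\in\Gamma}\min_{\zv\in Z}\|\zv-\xv\|<\xi$. We can therefore choose $0<\eta\le\frac1{3|Z|}$ such that the balls $\BB(\zv,2\eta)$, $\zv\in Z$, are disjoint subsets of $D\setminus\BB(\pv,\xi)$, and every $\BB(\xv,\xi)$ with $\xv\in\Gamma$ contains one of them. These choices can be made in advance for each of the $K$ centers, so the resulting constants do not depend on the algorithm.

\paragraph{Bounding the regret.}
Take $g$ from Lemma~\ref{lem:bump} with this $\eta$, and with $B/|Z|$ in place of $B$. For $\uv$ uniform on $\BB(\mathbf 0,\eta)$ and an independent fair sign, set
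\[
f=\pm\sum_{\zv\in Z}g(\cdot-\zv-\uv)\in\Fc_k(B).
\]
The signed term indexed by $\zv$ has absolute value at most $\eta\epsilon$ outside $\BB(\zv,2\eta)$, and attains $-2\epsilon$ inside it. Hence $f\ge-\epsilon/3$ on $\BB(\pv,\xi)$, while $f\le-5\epsilon/3$ somewhere in each $\BB(\zv,2\eta)$. It follows that $r_\xi(\xv)\ge4\epsilon/3$ for all $\xv\in\Gamma$.

We have $\EE f(\xv)=0$ and $|f|\le2|Z|\epsilon$. Integrating over $\uv$ as in \eqref{eq:mean}, and using $M(B/(|Z|\epsilon))=\Theta(M(B/\epsilon))$, gives $\EE f(\xv)^2\le c_2\epsilon^2/M(B/\epsilon)$ for a constant $c_2$. By Lemma~\ref{lem:jensen},
\[
\delta\ \ge\ \EE\,\PP_f[\xv^{(T)}\in\Gamma]\ \ge\ \sqrt\delta\,\exp\Big(-\frac{c_2T\epsilon^2}{2\sigma^2M(B/\epsilon)}\Big).
\]
Rearranging gives $T\ge\frac{\sigma^2}{c_2\epsilon^2}M(B/\epsilon)\log\frac1\delta$.\qed

\end{document}
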